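\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\lb}{\underline{\beta}}
\newcommand{\ub}{\overline{\beta}}
\newcommand{\tb}{\tilde{\beta}}

\DeclareMathOperator{\sgn}{Sgn}
\DeclareMathOperator{\conv}{conv}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Tuning a Neuromorphic Adaptation Loop\\
\Large A Short Minimax Proof and A Corrected Error Bound for the Slow Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Medvedeva, Franci, and Casta\~nos model the slow adaptation of a neuromorphic pendulum controller by a scalar difference inclusion. For a fixed leak rate and oscillation frequency, they find the gain that minimizes the worst value of a performance index over an interval of target burst widths. This note proves their result in full, together with uniqueness of the optimal gain, by a short comparison with two targets. The worst-case cost never has to be computed as a function of the gain. We also show that the ultimate error bound that motivates their index is false as stated, and we correct it. For the same scalar model and the same fixed parameters, the comparison then gives the gain that minimizes the exact worst-case ultimate error.
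\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}

Neuromorphic controllers communicate with a plant through sparse events, each of which may carry a single bit. Since the work of Schmetterling et al.~\cite{schmetterling}, the pendulum has served as a benchmark for what such controllers can guarantee. A unique, exponentially stable limit cycle is known to exist for the linearized pendulum under impulsive actuation~\cite{petri}, and criteria for local orbital stability are available for a phase model of the half-center oscillator loop~\cite{wu}.

Medvedeva, Franci, and Casta\~nos~\cite{mfc} address the regulation of the amplitude. They adapt the width of the actuation bursts from 1-bit events and approximate the slow dynamics by a scalar difference inclusion. Their analysis culminates in an explicit formula for the robustly optimal adaptation gain~\cite[Prop.~7]{mfc}, which we regard as their main result. The underlying recursion has a longer history. Up to the convention at the switching point, it describes a leaky $\Sigma\Delta$ modulator with constant input~\cite{feely} and, in its oscillatory regime, a contracted rotation~\cite{laurent}. Choosing its gain is akin to the classical compromise between overload and granular errors in delta modulation~\cite{jayant}.

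The only proof of the optimal-gain formula that we know of is the original one. It evaluates the worst-case cost in three ranges of the gain, discards two of them by monotonicity, intersects two branches in the remaining range, and then examines whether the intersection lies in that range. This route depends on a closed expression for the cost, which makes it hard to apply to the actual error of the loop.

Here we replace it with a direct comparison. One target shows that every smaller gain is worse than the proposed one, and a second target does the same for every larger gain. In the oscillatory regime, the argument uses only that the cost lies between two linear functions. Proposition~\ref{prop:minimax} and Corollary~\ref{cor:main} form the complete proof of~\cite[Prop.~7]{mfc}, and they add uniqueness. The candidate gain, obtained by balancing two errors, is due to~\cite{mfc}, and certifying a minimax rule against unfavorable parameter values is a standard device of decision theory~\cite{wald}. Our contribution is the choice of the two targets and of the inequalities that make them sufficient.

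We then revisit the dynamical statements that motivate the index. The stability claim of~\cite[Prop.~5]{mfc} holds except at the bifurcation value, where only attractivity remains. The ultimate bound of~\cite[Prop.~6]{mfc} is false, and we give a counterexample and a replacement. The main result of~\cite{mfc} concerns an explicit function and is unaffected, but that function can underestimate the error. A second application of our comparison solves the tuning problem for the exact ultimate error. Throughout, we work with the scalar slow model at a fixed leak rate and frequency, and no proof relies on a cited result.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{GENERAL SETTING}

\subsection{Neuromorphic adaptation}

In the architecture of~\cite{mfc}, a signed event reports at each turning point of the pendulum whether the amplitude is too small or too large. The events drive a filter $\gamma/(s+c)$, with gain $\gamma>0$ and leak rate $c>0$, whose output sets the width $\beta_k$ of the $k$th burst. Let $\beta^\star\ge0$ be the \emph{target}, i.e., the width that produces the desired amplitude, and let $\omega^\star>0$ be the oscillation frequency. The slow model for the error $\tb_k=\beta_k-\beta^\star\in\RR$ is
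\begin{equation}\label{eq:model}
  \tb_{k+1}=g_1\tb_k-g_0-g_2s_k\;,\qquad s_k\in\sgn(\tb_k)\;,
\end{equation}
where $\sgn(x)=\{x/|x|\}$ for $x\neq0$, $\sgn(0)=[-1,1]$, and
\begin{displaymath}
  g_1=e^{-c\pi/\omega^\star}\in(0,1)\;,\qquad
  g_0=(1-g_1)\beta^\star\;,\qquad
  g_2=\gamma\sqrt{g_1}\;.
\end{displaymath}

\subsection{Robust optimization problem formulation}

The target is only known to lie in an interval $[\lb,\ub]$ with $0\le\lb\le\ub$ and $\ub>0$. As in the optimization carried out in~\cite{mfc}, the parameters $c$ and $\omega^\star$ are held fixed. The problem posed there is
\begin{equation}\label{eq:problem}
  \min_{\gamma>0}\ \sup_{\beta^\star\in[\lb,\ub]}J(\gamma,\beta^\star,c)\;,
\end{equation}
for the index
\begin{equation}\label{eq:J}
  J(\gamma,\beta^\star,c)=
  \begin{cases}
    (g_0-g_2)/(1-g_1) & \text{if $g_2\le g_0$}\\
    (g_0+g_2)/(1+g_1) & \text{if $g_2>g_0$}
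  \end{cases}\;.
\end{equation}

It is convenient to measure the gain in the same units as the target. Set
\begin{equation}\label{eq:b}
  b=\frac{\sqrt{g_1}}{1-g_1}\,\gamma\;,\qquad\text{so that}\qquad g_2=(1-g_1)b\;.
\end{equation}
This is the width at which the filter would settle if every event asked for a longer burst. The map $\gamma\mapsto b$ is a bijection of $(0,\infty)$, and the condition $g_2\le g_0$ reads $b\le\beta^\star$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{ROBUST GAIN DESIGN}\label{sec:design}

\subsection{Comparison with two targets}

We use only the following properties of a cost $F(b,\beta^\star)$.

\begin{assumption}\label{ass:cost}
There is a constant $m>0$ such that, for all $b>0$ and $\beta^\star\in[\lb,\ub]$,
\begin{subequations}
\begin{align}
  F(b,\beta^\star)&=\beta^\star-b &&\text{if $b\le\beta^\star$}\;,\label{eq:small}\\
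  m\beta^\star<F(b,\beta^\star)&\le mb &&\text{if $b>\beta^\star$}\;.\label{eq:large}
\end{align}
\end{subequations}
\end{assumption}

\begin{proposition}\label{prop:minimax}
Under Assumption~\ref{ass:cost}, the worst-case cost $\sup_{\beta^\star\in[\lb,\ub]}F(b,\beta^\star)$ has a unique minimizer over $b>0$, namely
\begin{equation}\label{eq:bopt}
  b_\opt=\max\left\{\frac{\ub}{1+m},\,\lb\right\}\;,
\end{equation}
and its minimum is $F(b_\opt,\ub)=\ub-b_\opt$.
\end{proposition}

\begin{proof}
Let $v=\ub-b_\opt$. By~\eqref{eq:bopt}, we have $b_\opt\in[\lb,\ub]$ and $v\le mb_\opt$, with equality if $b_\opt>\lb$.

The worst-case cost of $b_\opt$ is $v$. Indeed, a target $\beta^\star\ge b_\opt$ costs $\beta^\star-b_\opt\le v$, with equality at $\ub$. A target $\beta^\star<b_\opt$ exists only if $b_\opt>\lb$, and then it costs at most $mb_\opt=v$.

Every other gain costs more at one of the two targets $\ub$ and $b_\opt$:
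\begin{align*}
  b<b_\opt\quad&\Longrightarrow\quad F(b,\ub)=\ub-b>v\;,\\
  b>b_\opt\quad&\Longrightarrow\quad F(b,b_\opt)>mb_\opt\ge v\;.\qedhere
\end{align*}
\end{proof}

\subsection{The optimal gain}

The next statement is~\cite[Prop.~7]{mfc}, with uniqueness added.

\begin{corollary}\label{cor:main}
The minimum in~\eqref{eq:problem} equals $J(\gamma_\opt,\ub,c)$ and is attained only at
\begin{equation}\label{eq:gopt}
  \gamma_\opt=\max\left\{
  \ub\,\frac{1-e^{-c\frac{2\pi}{\omega^\star}}}{3e^{-c\frac{\pi}{2\omega^\star}}-e^{-c\frac{3\pi}{2\omega^\star}}},\
  \lb\,\frac{1-e^{-c\frac{\pi}{\omega^\star}}}{e^{-c\frac{\pi}{2\omega^\star}}}\right\}\;.
\end{equation}
\end{corollary}

\begin{proof}
Take $m=2(1-g_1)/(1+g_1)$. The first branch of~\eqref{eq:J} is $\beta^\star-b$ and the second is the midpoint of $m\beta^\star$ and $mb$, so Assumption~\ref{ass:cost} holds. Proposition~\ref{prop:minimax} and~\eqref{eq:b} give
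\begin{displaymath}
  \gamma_\opt=\frac{1-g_1}{\sqrt{g_1}}\max\left\{\frac{1+g_1}{3-g_1}\,\ub,\ \lb\right\}\;,
\end{displaymath}
which is~\eqref{eq:gopt}.
\end{proof}

This completes the proof of the main result. It also accounts for the link between optimality and bifurcation observed in~\cite{mfc}. At the optimal gain, the admissible target $\beta^\star=b_\opt$ satisfies $g_2=g_0$. Any increase of the gain moves this target to the second branch of~\eqref{eq:J}, where it alone costs more than the optimal value.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CASE STUDY: THE EXACT ULTIMATE ERROR OF THE SLOW MODEL}

The index $J$ is meant to bound the ultimate error
\begin{equation}\label{eq:E}
  E(\gamma,\beta^\star,c)=\sup\ \limsup_{k\to\infty}|\tb_k|\;,
\end{equation}
where the supremum runs over all solutions of~\eqref{eq:model}. We show that $J$ can fail to do so, but that $E$ itself satisfies Assumption~\ref{ass:cost}. Nothing in this section is needed for Corollary~\ref{cor:main}.

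\subsection{Small gain, convergence}

A constant width $\beta=\beta^\star+\tb$ solves~\eqref{eq:model} if and only if $\beta\in-b\sgn(\beta-\beta^\star)$. This is impossible for $\beta>\beta^\star\ge0$. For $\beta<\beta^\star$ it means $\beta=b$, and for $\beta=\beta^\star$ it means $\beta^\star\le b$. Hence the only fixed point is
\begin{displaymath}
  \tb_\fix=\min\{0,b-\beta^\star\}\;,
\end{displaymath}
in agreement with~\cite[Prop.~4]{mfc}.

\begin{proposition}\label{prop:small}
Let $g_2\le g_0$. Every solution of~\eqref{eq:model} converges to $\tb_\fix=b-\beta^\star$. This point is Lyapunov stable, and hence globally asymptotically stable, if and only if $g_2<g_0$.
\end{proposition}

\begin{proof}
The deviation $z_k=\tb_k-\tb_\fix$ satisfies
\begin{displaymath}
  z_{k+1}=g_1z_k-g_2(1+s_k)\le g_1z_k\;.
\end{displaymath}
Equality holds whenever $z_k<\beta^\star-b$, since then $\tb_k<0$. If $z_n<0$ for some $n$, it follows that $z_k=g_1^{k-n}z_n$ for all $k\ge n$. Otherwise, $0\le z_k\le g_1^kz_0$ for all $k$. In both cases $z_k\to0$.

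If $g_2<g_0$, then $\beta^\star-b>0$, and $|z_0|<\beta^\star-b$ implies $z_k=g_1^kz_0$, which proves stability. If $g_2=g_0$, every $z_0>0$ gives $z_1=g_1z_0-2g_2$, which tends to $-2g_2\ne0$ as $z_0\downarrow0$.
\end{proof}

This recovers~\cite[Prop.~5]{mfc} for $g_2<g_0$. For $g_2=g_0$, which that statement also includes, its conclusion must be weakened to global attractivity.

\subsection{Large gain, sustained oscillations}

For $g_2>g_0>0$, it is asserted in~\cite[Prop.~6]{mfc} that all solutions obey
\begin{equation}\label{eq:false}
  \limsup_{k\to\infty}|\tb_k|\le\frac{g_0+g_2}{1+g_1}\;.
\end{equation}
However, for $g_0=10$, $g_1=2/3$, and $g_2=19$, the model has the periodic solution
\begin{displaymath}
  -27\ \mapsto\ -9\ \mapsto\ 3\ \mapsto\ -27\;,
\end{displaymath}
while the right-hand side of~\eqref{eq:false} is $17.4$. This solution avoids the switching point, and its burst widths $3$, $21$, and $33$ are all positive (here $\beta^\star=30$, in an arbitrary unit of time). The argument in~\cite{mfc} shows that $|\tb_k|$ decreases outside the claimed band, but a solution can jump out of the band from inside it.

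The following bounds replace~\eqref{eq:false}. The upper one is the familiar trapping interval of a first-order modulator (cf.~\cite{feely}), which we verify for the multivalued sign. We call a solution \emph{1-bit} if $s_k\in\{-1,1\}$ for all $k$. Such a solution starts from every initial condition.

\begin{proposition}\label{prop:large}
Let $g_2>g_0$. Every solution of~\eqref{eq:model} lies in the interval $I=[-g_0-g_2,\ g_2-g_0]$ for all large $k$, so that
\begin{equation}\label{eq:upper}
  \limsup_{k\to\infty}|\tb_k|\le g_0+g_2\;.
\end{equation}
Every 1-bit solution also satisfies
\begin{equation}\label{eq:lower}
  \limsup_{k\to\infty}|\tb_k|\ge 2g_0+(1-g_1)(g_2-g_0)\;.
\end{equation}
\end{proposition}

\begin{proof}
The state $\tb_{k+1}$ is the sum of $g_1\tb_k$ and $-g_0-g_2s_k\in I$. Since $g_2>g_0$, these two numbers have a nonpositive product, so their sum lies between them. As $g_1I\subset I$, induction gives $\tb_k\in\conv\big(I\cup\{g_1^k\tb_0\}\big)$. This convex hull equals $I$ for all large $k$, because $0$ is interior to $I$.

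Consider now a 1-bit solution. If $s_k=-1$ for all large $k$, then $\tb_k$ tends to $(g_2-g_0)/(1-g_1)>0$, which contradicts $s_k\in\sgn(\tb_k)$. Thus there are infinitely many $k$ with $s_k=1$ and $\tb_k\in I$. For each of them,
\begin{displaymath}
  \tb_{k+1}\le g_1(g_2-g_0)-g_0-g_2=-2g_0-(1-g_1)(g_2-g_0)\;,
\end{displaymath}
and~\eqref{eq:lower} follows.
\end{proof}

The right-hand side of~\eqref{eq:lower} minus that of~\eqref{eq:false} is
\begin{displaymath}
  \frac{g_1}{1+g_1}\big((2+g_1)g_0-g_1g_2\big)\;.
\end{displaymath}
Therefore \emph{every} 1-bit solution violates~\eqref{eq:false} when $g_0<g_2<(1+2/g_1)g_0$. Moreover, for fixed $g_0>0$, the bounds~\eqref{eq:upper} and~\eqref{eq:lower} both tend to $2g_0$ as $g_2\downarrow g_0$. Hence~\eqref{eq:upper} cannot be improved by any factor smaller than one that depends only on $g_1$.

\subsection{Parameter optimization}

We have no formula for $E$ in the oscillatory regime, but Proposition~\ref{prop:minimax} does not require one.

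\begin{corollary}\label{cor:exact}
For fixed $c$ and $\omega^\star$, the worst-case ultimate error $\sup_{\beta^\star\in[\lb,\ub]}E(\gamma,\beta^\star,c)$ of~\eqref{eq:model} has a unique minimizer over $\gamma>0$, namely
\begin{equation}\label{eq:gE}
  \gamma_E=\frac{1-g_1}{\sqrt{g_1}}\,b_E\;,\qquad
  b_E=\max\left\{\frac{\ub}{3-2g_1},\ \lb\right\}\;,
\end{equation}
and its minimum is $\ub-b_E$.
\end{corollary}

\begin{proof}
Take $m=2(1-g_1)$. For $b\le\beta^\star$, Proposition~\ref{prop:small} gives $E=\beta^\star-b$. For $b>\beta^\star$, Proposition~\ref{prop:large} gives
\begin{equation}\label{eq:sandwich}
  m\beta^\star=2g_0<E\le g_0+g_2<2g_2=mb\;.
\end{equation}
Thus Assumption~\ref{ass:cost} holds and Proposition~\ref{prop:minimax} applies.
\end{proof}

To compare the two designs, let $b_\opt$ be the normalized gain corresponding to~\eqref{eq:gopt}, and let $v=\ub-b_\opt$ be the minimum in~\eqref{eq:problem}. If $\lb\ge\ub(1+g_1)/(3-g_1)$, then $b_E=b_\opt=\lb$, so the gains and the optimal values coincide. Otherwise $\gamma_E<\gamma_\opt$ and $v=2(1-g_1)b_\opt/(1+g_1)$. In that case, at the gain $\gamma_\opt$, the targets $\beta^\star\ge b_\opt$ have $E\le v$, and letting $\beta^\star\uparrow b_\opt$ in~\eqref{eq:sandwich} yields
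\begin{displaymath}
  \sup_{\beta^\star\in[\lb,\ub]}E(\gamma_\opt,\beta^\star,c)=2(1-g_1)b_\opt=(1+g_1)v\;.
\end{displaymath}
The worst-case error then exceeds the value predicted by $J$ by a factor that approaches two as $c/\omega^\star\to0$.

The tuning procedure of~\cite{mfc} therefore changes only in its last step:
\begin{enumerate}
  \item Obtain $\omega^\star$ and the interval $[\lb,\ub]$ from the desired amplitude and the plant uncertainty.
  \item Select $c$ and set $g_1=e^{-c\pi/\omega^\star}$.
  \item Use the gain~\eqref{eq:gE}. The ultimate error of the slow model is then at most $\ub-b_E$ for every admissible target.
\end{enumerate}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CONCLUSIONS AND FUTURE WORKS}

Two targets suffice to prove that the adaptation gain of Medvedeva, Franci, and Casta\~nos is the unique solution of their minimax problem. Because the comparison needs only two linear bounds in the oscillatory regime, it also optimizes the exact ultimate error of the slow model, once the bound~\eqref{eq:false} is corrected. For both costs, the optimal gain is the bifurcation value of an admissible target.

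It remains to let $\omega^\star$ vary with the uncertain target, to include disturbances (to which the loop is sensitive at the bifurcation value, by Proposition~\ref{prop:small}), and to transfer the bounds from the slow model to the full pendulum loop.

\begin{thebibliography}{9}

\bibitem{schmetterling}
R.~Schmetterling, F.~Forni, A.~Franci, and R.~Sepulchre, ``Neuromorphic control of a pendulum,'' \emph{IEEE Control Systems Letters}, vol.~8, pp.~1235--1240, 2024.

\bibitem{petri}
E.~Petri, R.~Postoyan, and W.~P.~M.~H. Heemels, ``Rhythmic neuromorphic control of a pendulum: A hybrid systems analysis,'' in \emph{Proc. 64th IEEE Conference on Decision and Control}, 2025, pp.~19--24. arXiv:2504.06046.

\bibitem{wu}
D.~Wu and A.~Cecconi, ``On orbital stability of a neuromorphic controlled pendulum,'' arXiv:2612.03506, 2026.

\bibitem{mfc}
T.~Medvedeva, A.~Franci, and F.~Casta\~nos, ``Formalizing neuromorphic control systems: A general proposal and a rhythmic case study,'' arXiv:2506.10203, 2025. Also in \emph{Proc. 64th IEEE Conference on Decision and Control}, 2025, pp.~962--967. Statements and numbering refer to the arXiv version.

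\bibitem{feely}
O.~Feely and L.~O. Chua, ``The effect of integrator leak in $\Sigma$--$\Delta$ modulation,'' Memorandum UCB/ERL M90/116, University of California, Berkeley, 1990.

\bibitem{laurent}
M.~Laurent and A.~Nogueira, ``Rotation number of interval contracted rotations,'' arXiv:1704.05130, 2017.

\bibitem{jayant}
N.~S. Jayant, ``Adaptive delta modulation with a one-bit memory,'' \emph{Bell System Technical Journal}, vol.~49, 1970.

\bibitem{wald}
A.~Wald, \emph{Statistical Decision Functions}. New York: Wiley, 1950.

\end{thebibliography}

\end{document}
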